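\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Proba}[1]{\Pr\left(#1\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}{\mathds{1}}

\title{A Short Proof of the Per-Item Error Bound for the\\ Count-Min Sketch with Conservative Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
The Count-Min Sketch with Conservative Updates (CMS-CU) estimates the frequencies of the items in a stream, and it is especially accurate for popular items. Ben Mazziane, Alouf, and Neglia quantified this for i.i.d.\ requests, with a per-item bound on the expected error that contains an unspecified additive constant. We give a short and elementary proof of their theorem. We pay the additive constant at the outset, after which a single estimate holds at every time step and no transient has to be analyzed. The constant comes out explicit: it is linear in the depth of the sketch and logarithmic in its width.

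\section{Introduction}

A router or a cache often needs to know how often each item has been requested, but cannot afford one counter per item. The Count-Min Sketch (CMS)~\cite{cms} lets items share counters through hashing, and therefore overestimates their counts. The conservative update rule~\cite{estan,cohen} lowers this error by raising only the smallest counters of the requested item. The resulting algorithm, CMS-CU, is harder to analyze, since its rows interact and its state depends on the order of the requests.

Bianchi et al.~\cite{bianchi} studied CMS-CU through a fluid model, and Einziger and Friedman~\cite{einziger} through a hierarchy of Bloom filters. Fusy and Kucherov~\cite{fusy} found a phase transition for equally popular items, and Ben Mazziane and Marfoq~\cite{worst} treated streams of distinct items. For arbitrary popularities and pairwise independent hash functions, Ben Mazziane, Alouf, and Neglia~\cite[Theorem~1]{ban} bounded the expected error of an item $i$ by an explicit multiple of the stream length plus a constant $B_i$.

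Their proof is the only one we know.\footnote{A journal version appeared as~\cite{banjournal}. We have not been able to consult it, so our comparisons refer to~\cite{ban}.} It counts every increment that another item $j$ causes in a counter of $i$, and separates the hash realizations according to whether $j$ has a counter that is hit less often than $i$ is requested. When $j$ has one, two uses of negative association and two Chernoff bounds show that the increments become exponentially unlikely with time. Summing this transient gives $B_i$, whose value is not determined.

We show that no decay in time is needed. We allow one counter of $i$ to exceed the true count of $i$ by a margin $B_i$, and we count only the requests that could push it beyond this margin. The probability of such a request obeys the desired bound from the very first step. The proof uses one induction, one application of Markov's inequality, and the convexity of a power. It gives the theorem under the original hypotheses, with the same leading term and a closed formula for $B_i$.

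Several ingredients are borrowed. From~\cite{ban} we keep the plan of following one row and comparing the count of $i$ with the CMS counters of $j$ in the other rows. Treating the most popular items apart from the tail goes back at least to~\cite{skewed}. Identity~\eqref{e:moivre} is de Moivre's classical device for the gambler's ruin problem (on which see~\cite[Ch.~XIV]{feller}). Our Lemma~\ref{lem:path} is akin to the pathwise argument in~\cite[Lemma~3]{fusy}, which also uses that an item with a low counter cannot raise a higher one.

Section~\ref{s:background} sets up the model. Section~\ref{s:analysis} proves the theorem and deduces a bound on the Complementary Cumulative Distribution Function (CCDF) of the error. Section~\ref{s:conclusion} concludes.

\section{Background, Notation and Assumptions}
\label{s:background}

\subsection{Data Stream Model}

The stream consists of requests $Z(1),Z(2),\ldots$ for items in $I=\{1,\ldots,N\}$. We write $n_i(t)$ for the number of requests for $i$ among the first $t$, and $[d]$ for $\{1,\ldots,d\}$.

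\subsection{Count-Min Sketch (CMS)}

The sketch has $d$ rows of $w$ counters, all initially zero. In row $r$, item $j$ uses the counter in position $h_r(j)$, where $h_r:I\to[w]$ is a hash function. CMS adds one to all $d$ counters of the requested item. At time $t$, the counter of $j$ in row $r$ therefore holds
\[
y_j^r(t)\triangleq\sum_{v\in I:\;h_r(v)=h_r(j)} n_v(t).
\]

\subsection{Count-Min Sketch with Conservative Updates (CMS-CU)}

Let $c_j^r(t)$ be the value of the same counter under CMS-CU. The estimated count of $j$ and its error are
\[
\hat n_j(t)\triangleq\min_{r\in[d]}c_j^r(t),\qquad e_j(t)\triangleq\hat n_j(t)-n_j(t).
\]
If $Z(t)=j$, only the counters of $j$ are updated, according to
\begin{equation}
\label{e:update}
c_j^r(t)=\max\big(c_j^r(t-1),\;\hat n_j(t-1)+1\big),\qquad r\in[d].
\end{equation}
Each of them grows by at most one. Hence, for all $j$, $r$ and $t$,
\begin{equation}
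\label{e:domination}
\hat n_j(t)\le c_j^r(t)\le y_j^r(t).
\end{equation}

\subsection{Assumptions}

We work in the model of~\cite{ban}. The requests are i.i.d., with popularities $p_j=\Proba{Z(s)=j}$ ordered so that $p_1\ge\cdots\ge p_N$. The hash functions $h=(h_1,\ldots,h_d)$ are drawn from a pairwise independent family, independently of one another and of the stream. The only property of the family that we use is
\begin{equation}
\label{e:collision}
\Proba{h_r(v)=h_r(j)}\le 1/w\qquad\text{for } v\ne j.
\end{equation}
Probabilities and expectations are over both the stream and the hash functions.

\section{Theoretical Analysis of CMS-CU}
\label{s:analysis}

The bound of~\cite{ban} involves the function $\mathcal A$ given by $\mathcal A(0)=1$ and, for $x>0$,
\[
\mathcal A(x)\triangleq\min_{k=0,\ldots,w-1}\mathcal A_k(x),\qquad
\mathcal A_k(x)\triangleq\frac{\sum_{v>k}p_v}{(w-k)x}+\frac kw,
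\]
through the coefficients
\begin{equation}
\label{e:gamma}
\gamma_{i,j}\triangleq
\begin{cases}
1, & j\le i,\\
\min\big(\mathcal A(p_i-p_j)^{d-1},\,1\big), & j>i.
\end{cases}
\end{equation}
Fix an item $i$ throughout. Let $m$ be the least positive integer such that $(p_j/p_i)^{m-1}\le 1/w$ whenever $0<p_j<p_i$. Our margin is
\begin{equation}
\label{e:margin}
B_i\triangleq(d-1)\,m.
\end{equation}
The proof is built on the event that, in every row but the first, the CMS counter of $j$ leads the count of $i$ by at least this margin:
\[
F_j(s)\triangleq\big\{\,y_j^r(s)\ge n_i(s)+B_i\ \text{ for all } r=2,\ldots,d\,\big\}.
\]
We first bound its probability, and then show that it controls the error of CMS-CU.

\subsection{CMS: Probability of Reaching the Margin}

\begin{proposition}[Upper bound on $\Proba{F_j(s)}$]
\label{prop:lead}
If $p_j>0$, then $\Proba{F_j(s)}\le\gamma_{i,j}$ for every $s\ge0$.
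\end{proposition}

\begin{proof}
We may assume $d\ge2$ and $p_j<p_i$, since otherwise $\gamma_{i,j}=1$. Put
\[
l_r\triangleq\sum_{v:\;h_r(v)=h_r(j)}p_v,\qquad \rho_r\triangleq\min(1,\,l_r/p_i)\in(0,1].
\]

\emph{Averaging over the stream.} Fix $h$ and a row $r$ with $\rho_r<1$. Then $l_r<p_i$, which forces $h_r(i)\ne h_r(j)$. So $y_j^r(s)-n_i(s)$ is a sum of $s$ independent steps, each equal to $+1$ with probability $l_r$, to $-1$ with probability $p_i$, and to $0$ otherwise. Since $\rho_r=l_r/p_i$,
\begin{equation}
\label{e:moivre}
\E{\rho_r^{-(y_j^r(s)-n_i(s))}\;\middle|\;h}
=\Big(\frac{l_r}{\rho_r}+p_i\rho_r+1-l_r-p_i\Big)^{s}=1.
\end{equation}
Markov's inequality gives $\Pr\big(y_j^r(s)-n_i(s)\ge B_i\mid h\big)\le\rho_r^{B_i}$, and this is trivially true when $\rho_r=1$ as well. Therefore
\begin{equation}
\label{e:product}
\Proba{F_j(s)\mid h}\le\min_{2\le r\le d}\rho_r^{(d-1)m}\le\prod_{r=2}^d\rho_r^m.
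\end{equation}

\emph{Averaging over the hash functions.} The factors in~\eqref{e:product} are independent, because $\rho_r$ depends only on $h_r$. It thus suffices to show that $\E{\rho_r^m}\le\mathcal A(x)$ for $x=p_i-p_j$. Let $a=p_j/p_i$ and
\[
u\triangleq\min\Big(1,\frac{l_r-p_j}{x}\Big)\le\sum_{v\ne j}\ind\big(h_r(v)=h_r(j)\big)\min\Big(1,\frac{p_v}{x}\Big).
\]
Then $u\in[0,1]$ and $\rho_r=(1-u)a+u$. By convexity and the choice of $m$,
\[
\rho_r^m\le(1-u)a^m+u\le a/w+u.
\]
Using $a\le\min(1,p_j/x)$ and~\eqref{e:collision}, we obtain for every $k=0,\ldots,w-1$
\[
\E{\rho_r^m}\le\frac1w\sum_{v\in I}\min\Big(1,\frac{p_v}{x}\Big)
\le\frac kw+\frac{\sum_{v>k}p_v}{wx}\le\mathcal A_k(x).\qedhere
\]
\end{proof}

\subsection{CMS-CU: Expected Estimation Error}

For $j\ne i$ and $s\ge1$, define
\begin{equation}
\label{e:xi}
\xi_j(s)\triangleq\ind\big(Z(s)=j\big)\cdot\ind\big(h_1(j)=h_1(i)\big)\cdot\ind\big(F_j(s-1)\big).
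\end{equation}
Once the margin is paid, these are the only requests that need to be counted.

\begin{lemma}[Pathwise bound on $e_i(t)$]
\label{lem:path}
For every stream, every choice of hash functions and every $t\ge0$,
\[
e_i(t)\le B_i+\sum_{s\in[t]}\sum_{j\ne i}\xi_j(s).
\]
\end{lemma}

\begin{proof}
Call the double sum $R(t)$. Since $\hat n_i(t)\le c_i^1(t)$, it is enough to prove
\[
c_i^1(t)\le n_i(t)+B_i+R(t),
\]
which we do by induction. The inequality holds at $t=0$, and its right side never decreases. Suppose that its left side grows at time $t$, necessarily by one, and let $j=Z(t)$. By~\eqref{e:update}, we have $h_1(j)=h_1(i)$ and $c_i^1(t)=\hat n_j(t-1)+1$. If $j=i$ or if $F_j(t-1)$ holds, the right side also grows by one. Otherwise $y_j^r(t-1)<n_i(t-1)+B_i$ for some $r$. Both sides of this are integers, so~\eqref{e:domination} gives
\[
c_i^1(t)=\hat n_j(t-1)+1\le y_j^r(t-1)+1\le n_i(t)+B_i.\qedhere
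\]
\end{proof}

\paragraph*{Comments on Lemma~\ref{lem:path}}
Requests for other items may raise the counter without being counted in $R(t)$. We never estimate how often this happens, because such a request leaves the counter at most $B_i$ above the true count. This observation replaces the transient analysis of~\cite{ban}.

\medskip
The theorem of Ben Mazziane, Alouf, and Neglia follows by taking expectations.

\begin{theorem}[Upper bound on $\E{e_i(t)}$]
\label{th:main}
For every item $i$ and every $t\ge1$,
\[
\E{\frac{e_i(t)}{t}}\le\frac1w\sum_{j\in I\setminus\{i\}}p_j\gamma_{i,j}+\frac{B_i}{t},
\]
with $\gamma_{i,j}$ as in~\eqref{e:gamma} and $B_i$ as in~\eqref{e:margin}.
\end{theorem}

\begin{proof}
The three factors in~\eqref{e:xi} are independent: the first depends only on $Z(s)$, the second only on $h_1$, and the third only on $Z(1),\ldots,Z(s-1)$ and $h_2,\ldots,h_d$. By~\eqref{e:collision} and Proposition~\ref{prop:lead} (or trivially, if $p_j=0$),
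\begin{equation}
\label{e:mean}
\E{\xi_j(s)}\le p_j\gamma_{i,j}/w.
\end{equation}
Insert this in Lemma~\ref{lem:path} and divide by $t$.
\end{proof}

To evaluate the constant, let $q_i$ be the largest positive popularity strictly below $p_i$. Then
\[
B_i=(d-1)\left(1+\left\lceil\frac{\ln w}{\ln(p_i/q_i)}\right\rceil\right),
\]
and $B_i=d-1$ if there is no such popularity. The constant depends on the request distribution only through the ratio $p_i/q_i$, and it does not depend on the hash family. For example, one experiment in~\cite{ban} uses a Zipf law of exponent $1$ with $w=2000$ and $d=5$. There $p_1/q_1=2$, so $B_1=48$ whatever the number $N\ge 2$ of items.

\subsection{CMS-CU: CCDF of the Estimation Error}

The same lemma also gives a tail bound.

\begin{proposition}[Upper bound on the CCDF of $e_i(t)/t$]
\label{prop:ccdf}
For $x>0$, $t\ge1$ and $k=0,\ldots,w-1$,
\[
\Proba{\frac{e_i(t)}{t}\ge x}\le\frac kw+\frac1x\Bigg(\frac1w\sum_{j>k,\;j\ne i}p_j\gamma_{i,j}+\frac{B_i}{t}\Bigg).
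\]
\end{proposition}

\begin{proof}
By~\eqref{e:collision}, outside an event of probability at most $k/w$, no item $j\le k$ other than $i$ has $h_1(j)=h_1(i)$. Lemma~\ref{lem:path} then bounds $e_i(t)$ by the nonnegative variable $B_i+\sum_{s\in[t]}\sum_{j>k,\,j\ne i}\xi_j(s)$. Apply Markov's inequality to this variable, without conditioning, and use~\eqref{e:mean}.
\end{proof}

Since $1/w\le1/(w-k)$, this implies the bound $\mathcal B(x,i,t)$ of~\cite[Proposition~2]{ban}, which is the part of that result specific to conservative updates. All the constants $B_i(k)$ appearing there can be taken equal to $B_i$.

\section{Conclusion and Perspectives}
\label{s:conclusion}

The per-item error bound of~\cite{ban} follows from a deterministic invariant of CMS-CU and an estimate on plain CMS counters that is the same at all times. In this proof the additive constant is simply the margin granted to one counter, which is why it is explicit.

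The margin is large when the next lower popularity is close to $p_i$. Under a Zipf law, for instance, it grows linearly with the rank $i$. It would be interesting to know whether following all $d$ counters of $i$ together removes this dependence.

\begin{thebibliography}{99}

\bibitem{ban}
Y.~Ben Mazziane, S.~Alouf, and G.~Neglia.
A formal analysis of the count-min sketch with conservative updates.
In \emph{IEEE INFOCOM Workshops}, pages 1--6, 2022. arXiv:2203.14549.

\bibitem{banjournal}
Y.~Ben Mazziane, S.~Alouf, and G.~Neglia.
Analyzing count min sketch with conservative updates.
\emph{Computer Networks}, 217:109315, 2022.

\bibitem{worst}
Y.~Ben Mazziane and O.~Marfoq.
Count-min sketch with conservative updates: Worst-case analysis.
arXiv:2405.12034, 2024.

\bibitem{bianchi}
G.~Bianchi, K.~Duffy, D.~Leith, and V.~Shneer.
Modeling conservative updates in multi-hash approximate count sketches.
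In \emph{24th International Teletraffic Congress}, pages 1--8, 2012.

\bibitem{cohen}
S.~Cohen and Y.~Matias.
Spectral Bloom filters.
In \emph{ACM SIGMOD}, pages 241--252, 2003.

\bibitem{cms}
G.~Cormode and S.~Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{Journal of Algorithms}, 55(1):58--75, 2005.

\bibitem{skewed}
G.~Cormode and S.~Muthukrishnan.
Summarizing and mining skewed data streams.
In \emph{SIAM International Conference on Data Mining}, pages 44--55, 2005.

\bibitem{einziger}
G.~Einziger and R.~Friedman.
A formal analysis of conservative update based approximate counting.
In \emph{ICNC}, pages 255--259, 2015.

\bibitem{estan}
C.~Estan and G.~Varghese.
New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice.
\emph{ACM Transactions on Computer Systems}, 21(3):270--313, 2003.

\bibitem{feller}
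W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~1.
Wiley, 3rd edition, 1968.

\bibitem{fusy}
\'E.~Fusy and G.~Kucherov.
Phase transition in count approximation by count-min sketch with conservative updates.
In \emph{CIAC}, 2023. Numbering as in arXiv:2203.15496.

\end{thebibliography}

\end{document}
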